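\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}

\title{The Simulation Cost of a Discounted,\\ Infinitely Nested Value-at-Risk}
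\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.85\linewidth}
\small
{\bf Abstract.}
Cr\'epey, Frikha, Louzi and Spence compute the value-at-risk (VaR) of a conditional expectation to accuracy $\eps$ at a best cost of $O(\eps^{-2}|\ln\eps|^{5/2})$. When the loss includes the cost of future capital, the VaR is nested within itself, possibly without end. We study the minimax number of black-box simulations needed to solve such a recursion at one point of an arbitrary state space. We assume a discount factor $\rho<1$, bounded values, bounded second moments in the expectation steps, and bounded loss densities that do not degenerate at the VaR. If the densities and the payoff derivatives are $\beta$-H\"older, $\beta>0$, then for every $\rho$ the cost is
\[
\eps^{-2}\exp\Big(\frac{\ln^2(L/\ln L)}{\ln(1+\beta)}\Big),\qquad L=|\ln\eps|,
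\]
up to a power of $L$. Without this smoothness, the cost is $\eps^{-2-\Theta(\rho/(1-\rho))}$. The lower bounds hold for all adaptive algorithms, provided that the constant defining the model class is large enough.

\medskip\noindent
{\bf Keywords.} value-at-risk; nested Monte Carlo; multilevel Monte Carlo; stochastic approximation; branching processes; minimax complexity

\noindent
{\bf MSC.} Primary 65C05, 62C20; secondary 62L20, 91G60
\end{minipage}
\end{center}

\section{Introduction}

Capital and margin requirements are often set by a value-at-risk (VaR). Holding them is costly, and this cost is part of the loss whose VaR is measured at the preceding date. The VaR thus becomes the solution of a recursion. Such recursions appear in cost-of-capital valuation (Engsner et al.~\cite{ELL17}), in time-consistent risk measurement (Cheridito and Stadje \cite{CS09}) and in dynamic quantile preferences (de Castro and Galvao \cite{CG19}). Valuation adjustments also stack several layers of expectations and risk measures (Abbas-Turki et al.~\cite{ACD18}). In high dimension, these quantities are typically accessible only by nested simulation.

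A single nesting is by now well studied. Uniform inner sampling costs $O(\eps^{-3})$ for an accuracy $\eps$ (Gordy and Juneja \cite{GJ10}). Broadie et al.~\cite{BDM11} concentrate the inner samples on scenarios near the threshold. Combining this idea with multilevel Monte Carlo, Giles and Haji-Ali \cite{GH19} and Haji-Ali et al.~\cite{HST22} reach $O(\eps^{-2}|\ln\eps|^2)$ for a loss probability. For the VaR itself, multilevel stochastic approximation (SA) attains $O(\eps^{-5/2})$ (Cr\'epey et al.~\cite{CFL}). Its adaptive version by Cr\'epey, Frikha, Louzi and Spence \cite{CFLS}, which is our starting point, attains $O(\eps^{-2}|\ln\eps|^{5/2})$. That paper closes by proposing an extension to deeper nestings.

Giles et al.~\cite{GHS} obtain $O(\eps^{-2-\iota})$, for any $\iota>0$, for a loss probability with two inner expectations. Syed and Wang \cite{SW23} and \c{S}en et al.~\cite{SHK26} treat a fixed number $T$ of nested expectations, the latter at cost $O(\eps^{-2}|\ln\eps|^{2T-2})$ for Lipschitz links. These works contain no inner quantile, and their depth is fixed. Under discounting, truncating an infinite recursion requires a depth of order $|\ln\eps|$. A logarithmic loss per layer then produces a superpolynomial bound.

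The same obstacle is familiar in Monte Carlo planning (Kearns et al.~\cite{KMN02}). Grill et al.~\cite{G19} overcome it for smooth Bellman operators by linearizing around a pilot estimate, at a cost of roughly $\eps^{-4}$. See \cite{BJKK,Dam,Bell,Noise} for further results on Bellman equations. A quantile, however, is not a smooth function of finitely many expectations. As for lower bounds, Wang et al.~\cite{W22} study quantiles at one level of nesting. Nguyen \cite{Ngu} and the works cited there use perturbations at many scales for convex outer functions, again at one level.

\medskip
In this article, we determine the cost of the infinite recursion, for a discount factor $\rho<1$ and under the boundedness and non-degeneracy conditions of Assumption~\ref{asp}. When the loss densities and payoff derivatives have H\"older smoothness $\beta>0$, we find the minimax cost up to a power of $|\ln\eps|$. For Lipschitz densities, the regularity used in \cite{CFLS}, and affine payoffs, it is
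\[
\eps^{-2}\,|\ln\eps|^{(1+o(1))\log_2|\ln\eps|}.
\]
The Monte Carlo exponent $2$ thus survives infinitely many nestings, for every $\rho<1$, but no fixed power of the logarithm suffices. With merely bounded densities, the exponent does not survive. It stays finite, and exceeds $2$ by an amount of order $\rho/(1-\rho)$. We are not aware of an earlier polynomial upper bound, free of the state space, for this problem.

Both results have one explanation. Write the cost at accuracy $2^{-\ell}$ as $4^\ell\sigma_\ell^2$. A VaR depends on the scenarios at each distance $2^{-j}$ from it, and those at distance $2^{-j}$ contribute $\sigma_j$ to $\sigma_\ell$. Smoothness allows one to bypass the scales $j>\ell/(1+\beta)$. This suggests
\begin{equation}\label{eq:heur}
\sigma_\ell\approx\sum_{j\le\ell/(1+\beta)}\sigma_j .
\end{equation}
For $\beta=0$, the solution grows exponentially. For $\beta>0$, this is the recurrence of Mahler's partition problem \cite{Mah40,dB48}. We turn \eqref{eq:heur} into an upper bound by constructing algorithms, and into a lower bound by constructing hard models.

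\medskip
Section~\ref{sec:problem} states the problem and the two main theorems. Section~\ref{sec:refine} introduces the refinement strategy. Sections~\ref{sec:rough} and~\ref{sec:smooth} build the algorithms for bounded and for smooth densities. Section~\ref{sec:lower} gives the lower bounds. The proofs are gathered in the appendices.

\section{Recursive Value-at-Risk}\label{sec:problem}

\subsection{Setting}

Fix a confidence level $\alpha\in(0,1)$, a discount factor $\rho\in(0,1)$, a smoothness index $\beta\ge0$ and a constant $K\ge1$. Write $\theta:=1+\beta$ and $\eta:=1-\rho$.

A \emph{model} consists of a measurable state space, divided into \emph{expectation states} and \emph{VaR states}, and of a kernel $(\PP_s)$. Under $\PP_s$, one draws a \emph{scenario} $Y=(S',\varphi)$, made of a successor state $S'$ and a $\rho$-Lipschitz payoff $\varphi:\R\to\R$. The value function $\xi$ solves
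\begin{equation}\label{eq:rec}
\xi(s)=\begin{cases}
\E_s[X]&\text{at an expectation state,}\\
\inf\{x:\PP_s(X\le x)\ge\alpha\}&\text{at a VaR state,}
\end{cases}
\qquad X:=\varphi\big(\xi(S')\big).
\end{equation}
The right-hand side is a $\rho$-contraction for the supremum norm, so there is at most one bounded solution. Let $F_s$ be the cdf of $X$ under $\PP_s$. We omit the subscript of $\PP_s$ and $\E_s$ when the state is clear.

For $\beta>0$, let $m:=\lceil\beta\rceil$. Let $\|f\|_\beta$ be the maximum of $\|f\|_\infty,\dots,\|f^{(m-1)}\|_\infty$ and of the $(\theta-m)$-H\"older constant of $f^{(m-1)}$.

\begin{assumption}\label{asp}\
\begin{enumerate}[(i)]
\item Equation \eqref{eq:rec} has a measurable solution with $|\xi|\le1$.
\item At every expectation state, $\E_s[X^2]\le K$.
\item At every VaR state, $X$ has a pdf $f_s\le K$, and $|F_s(\xi(s)+z)-\alpha|\ge|z|/K$ for $|z|\le2$.
\item If $\beta>0$, then $\|f_s\|_\beta\le K$ at every VaR state, and $\|\varphi'\|_\beta\le K$ for every scenario.
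\end{enumerate}
\end{assumption}

We denote by $\cM_\beta$ the class of models satisfying Assumption~\ref{asp}.

\begin{remark}
\begin{enumerate}[(i)]
\item No regularity with respect to the state is assumed. A state may contain the date and the whole past, so that all finite horizons are included. The lower bound in (iii) holds, for a suitable $K$, if $f_s$ is uniformly bounded below on a fixed neighborhood of the VaR.
\item With VaR states only and $\varphi(z)=c+\rho z$, where $c$ is a random cash flow, \eqref{eq:rec} is the iterated VaR, $\xi_t=\VaR_t[c_{t+1}+\rho\xi_{t+1}]$.
\item The cost-of-capital recursion $\xi_t=\rho^2\big((1-\lambda)\E_t+\lambda\VaR_t\big)[c_{t+1}+\xi_{t+1}]$ is also covered. An expectation state with payoff $\rho z$ leads to a VaR state with probability $\lambda$, and to an expectation state otherwise. Both have payoff $\rho(c+z)$.
\item The problem of \cite{CFLS} has one VaR state followed by expectation states with constant payoffs. There, condition (i) asks for a bounded conditional loss.
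\end{enumerate}
\end{remark}

\subsection{Minimax Complexity}

An algorithm knows $\alpha,\rho,\beta,K$ and is given an initial state $s$. A \emph{query} names a state already encountered and returns a new independent scenario from it. The algorithm sees the states, their kinds and the payoff functions. It may randomize, and it chooses its queries and its stopping time adaptively. Its cost is its number of queries. Let $\Cost_\beta(\eps)$ be the infimum of the worst-case expected cost, over the algorithms that estimate $\xi(s)$ with $L^2(\PP)$-error at most $\eps$ for every model in $\cM_\beta$ and every $s$.

In both theorems, $K_0(\alpha,\beta)$ is the constant of Section~\ref{sec:lower}. The condition $K\ge K_0$ is used only for the lower bounds.

\begin{theorem}\label{thm:smooth}
Let $\beta>0$, $\rho\in(0,1)$ and $K\ge K_0(\alpha,\beta)$. Then, with $L=|\ln\eps|$,
\[
\Cost_\beta(\eps)=\eps^{-2}\exp\bigg(\frac{\ln^2(L/\ln L)}{\ln(1+\beta)}+O(\ln L)\bigg)
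\quad\text{as}\quad\eps\downarrow0 .
\]
The implied constant depends on $\alpha,\rho,\beta,K$.
\end{theorem}

\begin{theorem}\label{thm:rough}
Let $K\ge K_0(\alpha,0)$. There is a constant $\kappa$, depending only on $K$, such that for every $\rho\in(0,1)$ and all small enough $\eps$,
\[
c\,\eps^{-2-\frac{\rho}{20(1-\rho)}}\le\Cost_0(\eps)\le C\,\eps^{-2-\frac{\kappa\rho}{1-\rho}},
\]
where $c,C>0$ do not depend on $\eps$.
\end{theorem}

\begin{remark}
The main term in Theorem~\ref{thm:smooth} depends on $\beta$ only. Both lower bounds are proved with VaR states only and payoffs $c+\rho z$. The theorems therefore hold as stated for the subclass of iterated VaRs.
\end{remark}

\section{Adaptive Refinement Strategy}\label{sec:refine}

In this section and the next, constants denoted $C$ depend only on $K$. The lemmas of this section are proved in Appendix~\ref{apx:conv}.

Let $\cN(\delta)$ be the least deterministic number of queries with which some algorithm, uniformly on $\cM_\beta$, errs by more than $\delta$ with probability at most $\frac18$. It is non-increasing and vanishes for $\delta\ge1$. Set
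\[
\sigma_\ell:=\max_{0\le j\le\ell}2^{-j}\cN(2^{-j})^{1/2}.
\]
Proposition~\ref{prp:poly} will show that these numbers are finite. We use two standard facts. A median of independent runs lowers the failure probability to $\pi$ with at most $C\ln(2/\pi)\cN(\delta)$ queries. And an algorithm with expected cost $n$ and failure probability $\frac1{16}$ may be aborted beyond $16n$ queries, which gives $\cN(\delta)\le16n$.

\medskip\noindent
\emph{Step 1. Nested confidence intervals.}
Take radii $r_0>\dots>r_n>0$ with $r_0\ge1$, and probabilities $\pi_1,\dots,\pi_n$. A \emph{chain} at a state $s$ starts from $a_0=0$. At stage $i$, it computes a fresh estimate $\tilde a_i$ of $\xi(s)$ with accuracy $r_i$ and failure probability $\pi_i$. It then defines $a_i$ as the projection of $\tilde a_i$ on the interval of center $a_{i-1}$ and half-length $r_{i-1}-r_i$.

The \emph{dyadic chain} of level $\ell$ and parameter $\pi\in(0,1]$ has $n=\ell$, $r_i=2^{-i}$ and $\pi_i=\frac\pi28^{i-\ell}$.

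\begin{lemma}\label{lmm:chain}
Every chain satisfies, for $i\le k$,
\begin{equation}\label{eq:chain}
|a_k-a_i|\le r_i-r_k,\qquad
\PP\big(|a_i-\xi(s)|>r_i\big)\le\pi_1+\dots+\pi_i .
\end{equation}
The dyadic chain costs at most $C4^\ell\sigma_\ell^2\ln(2/\pi)$ and satisfies
\begin{equation}\label{eq:tail}
\PP\big(|a_i-\xi(s)|>z2^{-i}\big)\le64z^{-3},\qquad z>0,\quad i\le\ell .
\end{equation}
In particular,
\begin{equation}\label{eq:rmse}
\Cost_\beta(\eps)\le C4^\ell\sigma_\ell^2,\qquad \ell=\lceil\log_2(7/\eps)\rceil .
\end{equation}
\end{lemma}

\noindent
\emph{Step 2. Early stopping.}
Draw a scenario, attach a dyadic chain to $S'$, and set $X^{\ell,\pi}:=\varphi(a_\ell)$. To compare $X^{\ell,\pi}$ with a threshold $x$, we stop the chain as soon as $|\varphi(a_i)-x|>\rho2^{-i}$. By \eqref{eq:chain}, the remaining stages cannot change the answer.

\begin{lemma}\label{lmm:lazy}
At a VaR state, for all $x\in\R$,
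\[
\PP\big(\one_{\{X^{\ell,\pi}\le x\}}\ne\one_{\{X\le x\}}\big)\le C\rho2^{-\ell},
\]
and the expected cost of the comparison is at most $1+C\rho2^\ell\sigma_\ell^2\ln(2/\pi)$.
\end{lemma}

\begin{remark}
This is the selective refinement of Elfverson et al.~\cite{EHM16}, who assume almost sure error bounds. Here the projections supply a sure bound on the remaining increments. In \cite{CFLS}, refinement makes the law of the sample depend on the SA iterate, which calls for a saturation factor. Here the mean of the comparison is exactly the cdf of $X^{\ell,\pi}$, and no saturation is needed.
\end{remark}

\noindent
\emph{Step 3. Multilevel randomization.}
We combine the levels by the single-term method of Rhee and Glynn \cite{RG15}.

\begin{lemma}\label{lmm:ml}
Let $g(z)=z$ at an expectation state, and $g(z)=\one_{\{z\le x\}}$ at a VaR state. For $j\ge0$, one can simulate a variable $\Gamma=\Gamma(x)$ with $\E[\Gamma]=\E[g(X^{j,\pi})]$, $\E[\Gamma^2]\le\mathsf V$ and expected cost at most $\mathsf W$. Here $\mathsf V\ge1$ and $\mathsf W$ do not depend on $x$, and
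\[
\mathsf V\mathsf W\le C\Big(1+\rho\sum_{\ell\le j}\sigma_\ell+\rho\,\sigma_j\sqrt{\ln(1/\pi)}\Big)^2 .
\]
\end{lemma}

\section{Adaptive Algorithms for Bounded Densities}\label{sec:rough}

This section does not use Assumption~\ref{asp}(iv). Its proofs are in Appendix~\ref{apx:cpx}.

\subsection{Multilevel Stochastic Approximation}

At a VaR state, we drive a projected version of the SA scheme of Bardou et al.~\cite{BFP09} by independent copies of $\Gamma$:
\begin{equation}\label{eq:sa}
x_{n+1}=\Pi_{[-1,1]}\Big(x_n-\frac{2K}{n+2}\big(\Gamma_{n+1}(x_n)-\alpha\big)\Big),\qquad x_0=0 .
\end{equation}
At an expectation state, we average copies of $\Gamma$. Under strong discounting, accuracy $2^{-\ell}$ needs only the levels below $\ell$.

\begin{proposition}\label{prp:sa}
There are $\rho_0,C_1>0$, depending only on $K$, such that $\sigma_\ell\le C_1(1+C_1\rho)^\ell$ for all $\rho\le\rho_0$ and $\ell\ge0$.
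\end{proposition}

\subsection{Multilevel Bisection}

When $\rho$ is close to $1$, the successors must be evaluated almost as accurately as the current state. We must then pass from an accuracy $\delta$ on $X$ to an accuracy $\delta+O(w)$ on $\xi(s)$, with $w\ll\delta$. The next lemma does so with a bounded number of evaluations at the finest accuracy, whatever the ratio $\delta/w$.

\begin{lemma}\label{lmm:test}
Let $\delta>0$, $w\in(0,1]$ and
\[
Q(\delta,w):=w^{-3}+\sum_{k\ge0}16^k\,\cN\big((\delta+2^kw)/\rho\big).
\]
With at most $CQ(\delta,w)$ queries and success probability at least $\frac78$, one can
\begin{enumerate}[(i)]
\item at a VaR state, find the sign of $\xi(s)-x$, provided that $|\xi(s)-x|\ge\delta+3w$;
\item at an expectation state, estimate $\xi(s)$ to within $\delta+3w$.
\end{enumerate}
The bound on the number of queries in (i) holds for every $x$.
\end{lemma}

\begin{proposition}\label{prp:poly}
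There is a constant $C_2$, depending only on $K$, such that $\cN(\eps)\le C\eta^{-3}\eps^{-C_2/\eta}$ for all $\rho\in(0,1)$ and $\eps>0$.
\end{proposition}

The upper bound of Theorem~\ref{thm:rough} follows from \eqref{eq:rmse}. For $\rho\le\rho_0$, Proposition~\ref{prp:sa} gives the exponent $2+2\log_2(1+C_1\rho)\le2+3C_1\rho$. For $\rho>\rho_0$, Proposition~\ref{prp:poly} gives the exponent $C_2/\eta\le(C_2/\rho_0)\rho/\eta$.

\section{Adaptive Branching Algorithm for Smooth Densities}\label{sec:smooth}

Let $\beta>0$. We now turn estimates of accuracy $\delta$ into one of accuracy $O(\delta^{1+\beta})$, without evaluating any successor more finely than $\delta$. Expanding around a pilot estimate follows Grill et al.~\cite{G19}. Simulating a power series by a branching process follows Henry-Labord\`ere \cite{HL12}.

From here on, constants may also depend on $\rho$ and $\beta$. Set
\[
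\iota:=\frac{1-\sqrt\rho}4,\quad
\delta:=2^{-j},\quad h:=\frac\delta t,\quad \pi:=\delta^{2\beta+2},\quad
\Sigma_j:=1+\sum_{i\le j}\sigma_i+\sqrt j\,\sigma_j ,
\]
where $t\in(0,\frac18]$ is a small constant and $j$ is large. A pair $(s,a)$ is \emph{good} if $|a-\xi(s)|\le\delta$. Given such a pair, we seek the normalized error $y:=(\xi(s)-a)/h$, which satisfies $|y|\le t$.

\medskip\noindent
\emph{Step 1. Smoothing.}
Let $\Lambda(z)=1/(1+\e^{-z})$. For $B>1$, the Richardson weights $\kappa_i=\prod_{i'\ne i}B^{i'}/(B^{i'}-B^i)$, with indices in $\{0,\dots,m\}$, satisfy
\begin{equation}\label{eq:rich}
\sum_i\kappa_i=1,\qquad\sum_i\kappa_iB^{ik}=0,\quad1\le k\le m .
\end{equation}
Moreover $\kappa_0\ge1$, and $(\kappa_0,\kappa_1,\dots,\kappa_m)\to(1,0,\dots,0)$ as $B\uparrow\infty$. Define a smoothed Heaviside function and an envelope of its derivative:
\[
\Phi(z):=\sum_i\kappa_i\Lambda(B^{-i}z),\qquad
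\omega(z):=\sum_i|\kappa_i|B^{-i}\Lambda'(B^{-i}z).
\]

\noindent
\emph{Step 2. Scenarios near the VaR.}
A \emph{trial} consists of a scenario $(S',\varphi)$ and the endpoint $a'$ of a dyadic chain at $S'$, of level $j$ and parameter $\pi$. Put
\[
W:=\frac{a-\varphi(a')}h,\qquad
T(z'):=\sum_{i=1}^m\frac{\varphi^{(i)}(a')}{i!}h^{i-1}(z')^i,\qquad
y':=\frac{\xi(S')-a'}h .
\]
Let $\cG$ be the event that $(S',a')$ is good. At a VaR state, set $q:=\E[\omega(W)]$ and
\[
\frac{\mathrm d\PP^*}{\mathrm d\PP}:=\frac{\omega(W)}q,\qquad
R:=\frac{\alpha-\E[\Phi(W)]}q,\qquad
\Psi(z,z'):=z-\frac{\Phi(W+z-T(z'))-\Phi(W)}{\omega(W)} .
\]
At an expectation state, set $\PP^*:=\PP$, $R:=-\E[W]$ and $\Psi(z,z'):=T(z')$. In both cases, expand
\[
\Psi(z,z')=\sum_{k+l\ge1}g_{kl}\,z^k(z')^l .
\]
The coefficients $g_{kl}$ can be computed from the trial. At a VaR state, $\PP^*$ is a smoothed version of the conditioning on $\{X=\xi(s)\}$ that appears in VaR sensitivities \cite{GLS00}.

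\medskip\noindent
\emph{Step 3. Branching.}
Lemma~\ref{lmm:eq} below shows that $y$ nearly solves $y=R+\E^*[\Psi(y,y')]$. We simulate this equation by selecting at most one monomial, with probabilities
\[
p_{01}=\rho,\qquad p_{10}=\iota,\qquad p_{kl}=\iota4^{-(k+l)}\quad(k+l\ge2).
\]
They satisfy
\begin{equation}\label{eq:sub}
\sum_{k,l}(k+l)p_{kl}\le\rho+2\iota\le1-2\iota,
\end{equation}
so that the recursion below is subcritical.

\begin{algorithm}[H]
\caption{Branching correction $Z_n(s,a)$}\label{alg}
\begin{algorithmic}[1]
\State If $n=0$, return $0$
\State Simulate a trial of law $\PP^*$ and an unbiased estimate $\widehat R$ of $R$
\State Independently select $(k,l)$ with probability $p_{kl}$; if nothing is selected, return $\widehat R$
\State Simulate independent copies $Z^1,\dots,Z^k$ of $Z_{n-1}(s,a)$ and $Z^{k+1},\dots,Z^{k+l}$ of $Z_{n-1}(S',a')$
\State Return $\widehat R+p_{kl}^{-1}g_{kl}\,Z^1\cdots Z^{k+l}$
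\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

The next two results are proved in Appendix~\ref{apx:conv}.

\begin{lemma}\label{lmm:eq}
One can fix $B$, depending only on $K,\rho,\beta$, so that the following holds for all $t\in(0,\frac18]$, all $j\ge j_0(t)$ and all good pairs $(s,a)$. The constants $C$ do not depend on $t$ or $j$.
\begin{enumerate}[(i)]
\item $|g_{kl}|\le4^{k+l+1}$, $|g_{01}|\le\rho$ and $\E^*[g_{10}^2]\le\iota^3$.
\item $\PP^*(\cG^c)\le C\pi/h$ and $\big|y-R-\E^*[\one_\cG\Psi(y,y')]\big|\le Ch^\beta$.
\item Line~2 of Algorithm~\ref{alg} can be run at expected cost at most $C4^j\Sigma_j^2$, with $\E[\widehat R^2]\le Ct^2$.
\end{enumerate}
\end{lemma}

For the analysis, let $\widetilde Z_n$ be the variant of Algorithm~\ref{alg} in which every call returns $\widehat R$ after line~2 when $\cG$ fails. Started from a good pair, it visits only good pairs.

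\begin{proposition}\label{prp:branch}
One can fix $t$ so that, for all large $j$, there is $n=O(j)$ for which every good pair satisfies
\[
\E[\widetilde Z_n(s,a)^2]\le1,\qquad\big|\E[\widetilde Z_n(s,a)]-y\big|\le Ch^\beta .
\]
The expected cost of $\widetilde Z_n(s,a)$ is at most $C4^j\Sigma_j^2$. The runs of $Z_n(s,a)$ and $\widetilde Z_n(s,a)$ coincide outside an event of probability at most $C\pi/h$.
\end{proposition}

\subsection{Complexity Analysis}

The final estimator runs a dyadic chain at the initial state to obtain $a$. It returns $a+h\overline Z$, where $\overline Z$ averages $\lceil h^{-2\beta}\rceil$ independent copies of $Z_n(s,a)$. This gives the upper half of \eqref{eq:heur}, as proved in Appendix~\ref{apx:cpx}.

\begin{proposition}\label{prp:mahler}
There is a constant integer $j_1$ such that $\sigma_\ell\le C\,\Sigma_{\lceil\ell/\theta\rceil+j_1}$ for all $\ell\ge0$.
\end{proposition}

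Each $\sigma_\ell$ is finite by Proposition~\ref{prp:poly}. Hence Lemma~\ref{lmm:mahler}(i) yields
\[
\sigma_\ell^2\le\exp\Big(\frac{\ln^2(\ell/\ln\ell)}{\ln\theta}+O(\ln\ell)\Big).
\]
In \eqref{eq:rmse}, $\ell=L/\ln2+O(1)$, and replacing $\ell$ by $L$ changes this exponent by $O(\ln L)$. The upper bound of Theorem~\ref{thm:smooth} follows.

\section{Lower Bounds}\label{sec:lower}

The proofs for this section are in Appendix~\ref{apx:lower}.

\subsection{Signed Models}

Let $p:=\frac18\min(\alpha,1-\alpha)$. Fix a smooth, compactly supported pdf $f^0$, equal to $p$ on $[-3,3]$, with $\int_{-\infty}^0f^0=\alpha$.

A \emph{signed model} has VaR states only and payoffs $c+\rho z$. One state, $\dagger$, is absorbing, with cash flow of pdf $f^0$ and therefore value $0$. The other states are pairs $(u,\chi)$ of a \emph{size} $u>0$ and a \emph{sign} $\chi=\pm1$. At $(u,\chi)$, one first draws a \emph{mark}, whose law depends only on $u$. The mark specifies a correlation $b\in[0,1]$, and a new sign $\chi'$ is drawn with mean $b\chi$. The mark also specifies one of two transitions:
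\begin{itemize}
\item a \emph{hidden move} to $(u',\chi')$, where $u'$ and $c$ are functions of the mark;
\item an \emph{exit} to $\dagger$, where $b\le\frac12$ and $c$ is a function of the mark and of $\chi'$.
\end{itemize}
Let $\mathfrak b(u)$ be the supremum of the products of the correlations along all paths that start at size $u$ and end with an exit.

\begin{lemma}\label{lmm:info}
If a signed model belongs to $\cM_\beta$ and $\xi(u,\chi)=\chi u$, then $\Cost_\beta(u/4)\ge\frac3{256}\mathfrak b(u)^{-2}$.
\end{lemma}

The proof hides the signs by relabeling the states. What remains is an adaptive form of the bound of Evans et al.~\cite{EKPS00} for broadcasting on trees. It rests on the fact that external fields can only reduce correlations on a tree (Berger et al.~\cite{BKMP05}), which we rederive.

\subsection{Spreading the Signal over All Scales}

Fix a smooth function $\tau$ with values in $[0,1]$, compact support in $(\frac12,1)$ and integral $\frac14$. For $\ell\ge3$, define
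\begin{equation}\label{eq:vs}
\lambda:=1+\lceil\log_2(1/\rho)\rceil,\qquad
J(\ell):=\lfloor\ell/\theta\rfloor-\lambda,\qquad
\varsigma_\ell:=\frac14\Big(1+\rho\sum_{j=3}^{J(\ell)}\varsigma_j\Big).
\end{equation}
A size $u\in(0,\frac18]$ has level $\ell$ if $2^{-\ell-1}<u\le2^{-\ell}$. For such a size, let
\[
b_u(x):=\frac u{\varsigma_\ell}\Big(\tau(x)+\sum_{j=3}^{J(\ell)}2^j\varsigma_j\,\tau(2^jx/\rho)\Big).
\]
With probability $1-2p$, the model exits with $b=0$ and a cash flow drawn from $f^0$ conditioned outside $[-1,1]$. Otherwise, it draws $x$ uniformly in $(0,1)$ and takes $b=b_u(x)$. If $x\le\rho/8$, it makes a hidden move with $u'=x/\rho$ and $c=0$. If not, it exits with $c=\chi'x$.

\begin{proposition}\label{prp:A}
There is $K_0(\alpha,\beta)\ge2/p$ such that, for $K\ge K_0$ and every $\rho$, this model belongs to $\cM_\beta$. It satisfies $\xi(u,\chi)=\chi u$, and $\mathfrak b(u)\le2^{-\ell}/\varsigma_\ell$ at level $\ell$.
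\end{proposition}

By Lemma~\ref{lmm:info}, $\Cost_\beta(\eps)$ is at least a constant times $\eps^{-2}\varsigma_\ell^2$, where $\ell$ is the level of $4\eps$. For $\beta>0$, Lemma~\ref{lmm:mahler}(ii) applies to \eqref{eq:vs}. This completes the proof of Theorem~\ref{thm:smooth}.

For $\beta=0$, we have $\varsigma_{\ell+1}=\varsigma_\ell+\frac\rho4\varsigma_{\ell+1-\lambda}$ for $\ell\ge\lambda+2$. Since $\lambda-1\le2/\rho$, we also have $(1+\rho/8)^{\lambda-1}\le2$. By induction, $\varsigma_\ell$ is at least a constant times $(1+\rho/8)^\ell$. As $\log_2(1+\rho/8)\ge\rho/8$,
\begin{equation}\label{eq:low1}
\liminf_{\eps\downarrow0}\eps^{2+\rho/4}\Cost_0(\eps)>0 .
\end{equation}

\subsection{Weak Discounting}

For $\rho$ close to $1$, a second model is harder. Its sizes lie in $(0,\frac12]$. Let $\mu:=4p\eta u$ and
\[
f^\mu:=p\one_{[-3,3]}+\big(\alpha-\tfrac\mu2-3p\big)\one_{[-4,-3)}+\big(1-\alpha-\tfrac\mu2-3p\big)\one_{(3,4]} .
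\]
With probability $1-\mu$, the model makes a hidden move with $u'=u$, $b=1$ and $c$ of pdf $f^\mu/(1-\mu)$. Otherwise, it draws $x$ uniformly in $(u,(1+\eta)u)$ and takes $b=\frac12$. If $x\le\rho/2$, it makes a hidden move with $u'=x/\rho$ and $c=0$. If not, it exits with $c=\chi'x$.

\begin{proposition}\label{prp:B}
For $K\ge2/p$, this model belongs to $\cM_0$. It satisfies $\xi(u,\chi)=\chi u$ and $\mathfrak b(u)^{-2}\ge(2u)^{-\ln2/\ln(1/\rho)}$.
\end{proposition}

Since $\ln(1/\rho)\le\eta/\rho$, this gives a cost exponent of at least $(\ln2)\rho/\eta$. If $\rho/\eta\ge4$, this exceeds $2+\rho/(20\eta)$. Otherwise $\eta>\frac15$, and \eqref{eq:low1} gives the same conclusion. This completes the proof of Theorem~\ref{thm:rough}.

\section{Conclusion}

Under Assumption~\ref{asp}, a discounted VaR recursion of infinite depth can be solved at a cost polynomial in $1/\eps$ and independent of the state space. Any positive H\"older smoothness brings the exponent down to $2$, and the remaining factor is identified up to a power of $|\ln\eps|$. Without smoothness, the exponent exceeds $2$ for every discount factor.

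These results are asymptotic and count simulator calls only. Their constants are large, and we make no claim about practical running times. We have not determined the power of $|\ln\eps|$ in Theorem~\ref{thm:smooth} or the exact exponent in Theorem~\ref{thm:rough}. Unbounded values, and payoffs with kinks in Theorem~\ref{thm:smooth}, are also left open.

\appendix

\section{Auxiliary Result}

The following comparison lemma is a weak form of the asymptotics of Mahler \cite{Mah40} and de Bruijn \cite{dB48}. For $\theta>1$, $A\in\R$ and $x\ge3$, let
\[
\psi_A(x):=x^A\exp\Big(\frac{\ln^2(x/\ln x)}{2\ln\theta}\Big).
\]

\begin{lemma}\label{lmm:mahler}
Let $(s_\ell)$ be finite and non-negative, and let $j(\ell)=\ell/\theta+O(1)$ be integers.
\begin{enumerate}[(i)]
\item If $s_\ell\le C\big(1+\sum_{i\le j(\ell)}s_i+\sqrt{j(\ell)}\,s_{j(\ell)}\big)$ for large $\ell$, then $s_\ell=O(\psi_A(\ell))$ for some $A$.
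\item If $s_\ell>0$ for $\ell\ge3$ and $s_\ell\ge C^{-1}\sum_{i=3}^{j(\ell)}s_i$ for large $\ell$, then $\psi_A(\ell)=O(s_\ell)$ for some $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiplying $x$ by $\theta$ increases $\ln(x/\ln x)$ by $(1-1/\ln x)\ln\theta+O(\ln^{-2}x)$. Hence, as $x\uparrow\infty$,
\[
\frac{\psi_A(\theta x)}{\psi_A(x)}\sim\frac{\theta^{A+1/2}}{\e}\,\frac x{\ln x}.
\]
Differentiation gives $\psi_A'(x)/\psi_A(x)\sim\ln x/(x\ln\theta)$. Thus $\psi_A(x+O(1))\sim\psi_A(x)$ and, by l'H\^opital's rule, $\sum_{3\le i\le x}\psi_A(i)\sim(\ln\theta)\frac x{\ln x}\psi_A(x)$. It follows that
\[
\frac1{\psi_A(\ell)}\sum_{i=3}^{j(\ell)}\psi_A(i)\to\e\,\theta^{-A-1/2}\ln\theta,\qquad
\frac{1+\sqrt{j(\ell)}\,\psi_A(j(\ell))}{\psi_A(\ell)}\to0 .
\]
Choose $A$ so that the first limit is below $1/(2C)$ in case (i), and above $2C$ in case (ii). Beyond some $\ell_0$, we have $j(\ell)<\ell$, and the bound $s_\ell\le C'\psi_A(\ell)$, respectively $s_\ell\ge\psi_A(\ell)/C'$, propagates by induction for every $C'\ge1$. Choose $C'$ to cover $3\le\ell\le\ell_0$.
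\end{proof}

\section{Proofs of the Convergence Results}\label{apx:conv}

\begin{proof}[Proof of Lemma~\ref{lmm:chain}]
The first bound in \eqref{eq:chain} holds by construction. Suppose that $|a_{i-1}-\xi(s)|\le r_{i-1}$ and $|\tilde a_i-\xi(s)|\le r_i$. The interval on which we project then meets $[\xi(s)-r_i,\xi(s)+r_i]$, so the projection of $\tilde a_i$ stays in the latter. Since $|a_0-\xi(s)|\le r_0$, a union bound gives the second bound.

The dyadic chain costs at most $C\sum_{i\le\ell}(\ell-i+\ln(2/\pi))4^i\sigma_i^2$, which gives the stated bound. By \eqref{eq:chain}, $|a_i-\xi(s)|\le2$, and $\PP(|a_i-\xi(s)|>2^{1-k})\le8^{k-i}$ for $k\le i$. For $2\le z<2^{i+1}$, choose $k$ with $2^{1-k}\le z2^{-i}<2^{2-k}$ to obtain \eqref{eq:tail}. The other values of $z$ are trivial. Integrating \eqref{eq:tail} gives $\E[(a_\ell-\xi(s))^2]\le48\cdot4^{-\ell}$, hence \eqref{eq:rmse}.
\end{proof}

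\begin{proof}[Proof of Lemma~\ref{lmm:lazy}]
Apply \eqref{eq:tail} conditionally on the scenario, and use $f_s\le K$. For $i\le\ell$,
\[
\PP\big(|X-x|\le\rho2^{-i}+|\varphi(a_i)-X|\big)
\le2K\rho2^{-i}\Big(1+\int_0^\infty\min(1,64z^{-3})\,\mathrm dz\Big)=14K\rho2^{-i}.
\]
This event, for $i=\ell$, contains the event that the two indicators differ. For $i<\ell$, it contains the event that stage $i+1$ is run. The expected cost is therefore at most $1+C\rho\sum_{i\le\ell}(\ell-i+\ln(2/\pi))2^i\sigma_i^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:ml}]
Write $X^\ell=X^{\ell,1}$ for $\ell<j$, and $X^j=X^{j,\pi}$. Let $\Delta_0=g(\varphi(0))$ and $\Delta_\ell=g(X^\ell)-g(X^{\ell-1})$, with two chains attached to the same scenario. For $\Delta_0$, the second moment and the cost are bounded by $V_0=2K+2$ and $W_0=1$. For $\ell\ge1$, Lemmas~\ref{lmm:chain} and~\ref{lmm:lazy} bound them by
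\[
(V_\ell,W_\ell)=\begin{cases}
\big(C\rho^24^{-\ell},\;1+C4^\ell\sigma_\ell^2\big)&\text{at an expectation state,}\\
\big(C\rho2^{-\ell},\;1+C\rho2^\ell\sigma_\ell^2\big)&\text{at a VaR state,}
\end{cases}
\]
where $\sigma_j^2$ is to be multiplied by $\ln(2/\pi)$ when $\ell=j$. Select $\ell$ with probability $p_\ell\propto\sqrt{V_\ell/W_\ell}$ and return $\Gamma=\Delta_\ell/p_\ell$. Then $\mathsf V=\sum V_\ell/p_\ell$ and $\mathsf W=\sum p_\ell W_\ell$ satisfy $\mathsf{VW}=(\sum\sqrt{V_\ell W_\ell})^2$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:eq}]
Take $j$ so large that $h^\beta\le t$, $\pi\le\frac12$, and $|T(z')|\le\frac12$ for complex $|z'|\le\frac14$. Note that $\pi\le h^{1+\beta}$ and $\PP(\cG^c\,|\,Y)\le\pi$. On $\cG$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
X=\varphi(a')+hT(y')+O(h^{1+\beta}).
\end{equation}
Steps 1 to 4 concern a VaR state.

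\medskip\noindent
\emph{Step 1. Choice of $B$.}
We have $\Lambda'(z)=\frac14\cosh^{-2}(z/2)$. For real $z$ and complex $|\zeta|\le1$, taking real parts shows that $|\cosh\frac{z+\zeta}2|\ge\e^{-1/2}\cos(\frac12)\cosh\frac z2$. Therefore
\begin{equation}\label{eq:env}
|\Lambda'(z+\zeta)|\le4\Lambda'(z),\qquad|\Phi'(z+\zeta)|\le4\omega(z).
\end{equation}
Let $W_\star=(\xi(s)-X)/h$. On $\cG$, $|W-W_\star|\le2t\le1$. Assumption~\ref{asp}(iii) gives $\PP(|W_\star|\le1)\ge2h/K$. Since $\kappa_0\ge1$,
\begin{equation}\label{eq:q}
q\ge\Lambda'(2)\,h/K .
\end{equation}
The pdf of $W_\star$ is at most $Kh$. By \eqref{eq:env}, $\E[B^{-i}\Lambda'(B^{-i}W)]\le4Kh+\pi\le5Kh$. Now $g_{10}=1-\Phi'(W)/\omega(W)$ lies in $[0,2]$, so
\[
\E^*[g_{10}^2]\le\frac2q\,\E[(\omega-\Phi')(W)]\le\frac{20K^2}{\Lambda'(2)}\sum_{i\ge1}|\kappa_i| .
\]
Fix $B$ so large that this is at most $\iota^3$ and that $\omega\le1$.

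\medskip\noindent
\emph{Step 2. Proof of (i).}
We have $g_{01}=\varphi'(a')\Phi'(W)/\omega(W)$, so $|g_{01}|\le\rho$. By \eqref{eq:env}, $\Psi$ is analytic and bounded by $4$ on the polydisc $|z|,|z'|\le\frac14$. Cauchy's inequalities bound the coefficients.

\medskip\noindent
\emph{Step 3. Proof of (ii).}
By \eqref{eq:q}, $\PP^*(\cG^c)\le\pi/q\le C\pi/h$. Let $G$ have cdf $\Lambda$. Expand $F_s$ to order $m$ at $\xi(s)$ and use \eqref{eq:rich}:
\[
\E[\Phi(W_\star)]=\sum_i\kappa_i\,\E\big[F_s(\xi(s)-hB^iG)\big]=\alpha+O(h^{1+\beta}).
\]
On $\cG$, \eqref{eq:taylor} reads $W_\star=W+y-T(y')+O(h^\beta)$. Both $W_\star$ and $W+y-T(y')$ are within $1$ of $W$. By \eqref{eq:env},
\[
\Phi(W_\star)-\Phi(W)=\omega(W)\big(y-\Psi(y,y')+O(h^\beta)\big)\quad\text{on }\cG .
\]
The event $\cG^c$ contributes $O(\pi)$ to the mean of the left-hand side. Taking expectations and dividing by $q$ gives $R=\E^*[\one_\cG(y-\Psi(y,y'))]+O(h^\beta)$. This proves (ii). It also shows that $|R|\le Ct$, because $|\Psi(y,y')|\le Ct$ on $\cG$.

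\medskip\noindent
\emph{Step 4. Proof of (iii).}
Repeat independent trials, and accept the first one with $U<\omega(W)$, where $U$ is a fresh uniform variable. The accepted trial has law $\PP^*$. The number $N$ of trials is geometric, with $\E[N]=1/q\le C2^j$ and $\E[N^2]\le2/q^2$.

The function $\omega$ is even, and decreasing on $\R_+$. Given $U$, acceptance is thus decided by comparing $\varphi(a')$ with two thresholds. By Lemma~\ref{lmm:lazy}, this has expected cost at most $C(1+2^jj\sigma_j^2)$. Only the accepted chain is then completed, at cost $C4^jj\sigma_j^2$. By Wald's identity, the total expected cost is at most $C4^j\Sigma_j^2$.

Next, with $\Gamma$ from Lemma~\ref{lmm:ml}, the variable $\alpha-\sum_i\kappa_i\Gamma(a-hB^iG)$ has mean $qR$, second moment at most $C\mathsf V$, and expected cost at most $C\mathsf W$. Average $\lceil C\mathsf V4^j\rceil$ copies, independently of $N$. This gives a variable $\widehat A$ of variance at most $\delta^2$, at expected cost $C4^j\Sigma_j^2$. Then $\widehat R:=N\widehat A$ has mean $R$, and $\E[\widehat R^2]\le2R^2+2\delta^2/q^2\le Ct^2$.

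\medskip\noindent
\emph{Step 5. Expectation states.}
Part (i) is immediate, with $g_{10}=0$. For (ii), take expectations in \eqref{eq:taylor}, using $\xi(s)=\E[X]$ and the bound $|X-\varphi(a')|\le2$ on $\cG^c$. Again $|R|\le Ct$. For (iii), let $\overline\Gamma$ be an average of copies of $\Gamma$ with variance at most $\delta^2$, and take $\widehat R=(\overline\Gamma-a)/h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:branch}]
All suprema below are over good pairs.

\medskip\noindent
\emph{Step 1. Second moment.}
Let $M_n=\sup\E[\widetilde Z_n(s,a)^2]^{1/2}$, so that $M_0=0$. The factors in line~5 are independent given the trial and $(k,l)$. By Minkowski's inequality and Lemma~\ref{lmm:eq}, as long as $M_n\le\frac1{16}$,
\[
M_{n+1}\le Ct+\sum_{k,l}\Big(\frac{\sup\E^*[g_{kl}^2]}{p_{kl}}\Big)^{1/2}M_n^{k+l}
\le C_3t+(\sqrt\rho+\iota)M_n+C_3M_n^2 ,
\]
where $C_3\ge1$ does not depend on $t$. Let $M=C_3t/\iota\ge t$. Take $t$ so small that $M\le\frac1{16}$ and $C_3M\le\iota$. Since $\sqrt\rho+\iota=1-3\iota$, induction gives $M_n\le M$ for all $n$.

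\medskip\noindent
\emph{Step 2. Bias.}
The means $z_n(s,a)=\E[\widetilde Z_n(s,a)]$ satisfy
\[
z_{n+1}(s,a)=R+\E^*\big[\one_\cG\Psi\big(z_n(s,a),z_n(S',a')\big)\big].
\]
On $[-M,M]^2$, the terms of degree at least $2$ in $\Psi$ form a $CM$-Lipschitz function. Let $D_n=\sup|z_n(s,a)-y|$. By Lemma~\ref{lmm:eq}(i)--(ii),
\[
D_{n+1}\le(\rho+\iota+CM)D_n+Ch^\beta\le(1-\iota)D_n+Ch^\beta,
\]
after decreasing $t$ once more. Since $D_0\le t$, we obtain $D_n\le Ch^\beta$ for some $n=O(j)$.

\medskip\noindent
\emph{Step 3. Cost and coupling.}
By \eqref{eq:sub}, the expected number of calls is at most $1/(2\iota)$. Given the past, line~2 of each call has expected cost at most $C4^j\Sigma_j^2$, and falls in $\cG^c$ with probability at most $C\pi/h$. Summing over the calls gives the last two claims.
\end{proof}

\section{Proofs of the Complexity Results}\label{apx:cpx}

\begin{proof}[Proof of Proposition~\ref{prp:sa}]
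Let $\ell\ge1$, and use Lemma~\ref{lmm:ml} with $j=\ell-1$ and $\pi=1$. At a VaR state, Lemma~\ref{lmm:lazy} gives $|\E[\Gamma(x)]-F_s(x)|\le d:=2^{-\ell}/(8K)$ for $\rho\le\rho_0(K)$. Let $e_n=\E[(x_n-\xi(s))^2]$ and $\gamma_n=2K/(n+2)$. Expand the square in \eqref{eq:sa} and use Assumption~\ref{asp}(iii):
\[
e_{n+1}\le e_n-\frac{2\gamma_n}Ke_n+2\gamma_nd\sqrt{e_n}+4\gamma_n^2\mathsf V
\le\frac n{n+2}e_n+\frac{2K^2d^2}{n+2}+\frac{16K^2\mathsf V}{(n+2)^2}.
\]
By induction, $e_n\le K^2d^2+16K^2\mathsf V/(n+1)$ for $n\ge1$. Hence $e_n\le4^{-\ell}/16$ for some $n\le C\mathsf V4^\ell$. At an expectation state, the bias is at most $C\rho2^{-\ell}$ by \eqref{eq:tail}, and an average of $C\mathsf V4^\ell$ copies of $\Gamma$ achieves the same error.

Chebyshev's inequality and the abort rule give $\cN(2^{-\ell})\le C4^\ell\mathsf{VW}$. Therefore $\sigma_\ell\le C_1(1+\rho\sum_{i<\ell}\sigma_i)$, and the claim follows by induction from $\sigma_0=0$.
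\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:test}]
Let $w_k=2^kw$, let $n$ be minimal with $w_n\ge1$, and let $\pi=1/(6K^2)$. Attach to $S'$ a chain whose stages are numbered backwards, $k=n,\dots,0$. Stage $k$ has radius $(\delta+w_k)/\rho$ and failure probability $\frac\pi28^{-k}$. Stage $n$ is the free initial value. Let $X_k$ be the image under $\varphi$ of the value at stage $k$. Call this stage \emph{bad} if $|X_k-X|>\delta+w_k$. By \eqref{eq:chain},
\[
|X_k-X_{k+1}|\le w_k,\qquad\PP(\text{stage $k$ is bad}\,|\,Y)\le\pi8^{-k},
\]
and stage $n$ is never bad. Stage $k$ costs at most $C(k+1)\cN((\delta+w_k)/\rho)$. To obtain the cost $CQ(\delta,w)$, it thus suffices to draw $Cw^{-3}$ scenarios and to run stage $k$ at most $C8^k$ times.

\medskip\noindent
(i) \emph{Step 1. One-sided bounds.}
Define the events
\[
U_k=\{X_k>x+w_k\},\qquad D_k=\{X_k<x-w_k\},\qquad A_k=(U_k\cup D_k)^c,
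\]
and let $A_{n+1}$ be the whole space. Write $u_k=\PP(U_k)$ and $d_k=\PP(D_k)$. Note that $U_{k+1}\subset U_k$ and $D_{k+1}\subset D_k$.

Let $k\le i\le n$. If $U_k$ fails and $X>x+\delta+2w_i$, then $U_i$ fails and stage $i$ is bad. Splitting according to $X-x-\delta\in(2w_i,4w_i]$ gives
\[
\PP(X>x+\delta+2w_k,\;U_k^c)\le\sum_{i\ge k}2Kw_i\,\pi8^{-i}\le\frac w{2K}.
\]
Suppose that $\xi(s)\ge x+\delta+3w$. Assumption~\ref{asp}(iii) then yields
\begin{equation}\label{eq:one}
u_k\ge1-\alpha-2Kw_k-\frac w{2K}\quad\text{for all }k,\qquad u_0\ge1-\alpha+\frac w{2K}.
\end{equation}
If $\xi(s)\le x-\delta-3w$, the same bounds hold with $(d_k,\alpha)$ in place of $(u_k,1-\alpha)$.

\medskip\noindent
\emph{Step 2. The test.}
Run rounds $k=n,\dots,0$. Round $k$ draws $N_k=\lceil C_44^k/w\rceil$ fresh scenarios. It runs each chain down to stage $k$, stopping at the first stage $i$ where $A_i$ fails. It records the frequencies of $A_{k+1}\cap U_k$ and of $A_{k+1}\cap D_k$. The cumulative sums of these frequencies are unbiased estimates $\hat u_k$ and $\hat d_k$ of $u_k$ and $d_k$.

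If $\hat u_k<1-\alpha-4Kw_k$, stop and answer $\xi(s)<x$. Otherwise, if $\hat d_k<\alpha-4Kw_k$, stop and answer $\xi(s)>x$. If round $0$ ends without an answer, declare $\xi(s)>x$ exactly when $\hat u_0>1-\alpha$.

\medskip\noindent
\emph{Step 3. Correctness and cost.}
Let $k_\star$ be the largest $k$ with $\PP(A_k)>10Kw_k$, or $0$ if there is none. For $k\ge k_\star$, we have $\PP(A_{k+1})\le20Kw_k$. Over these rounds, the variances of either family of frequencies add up to at most $40Kw^2/C_4$. Choose $C_4$ large. By Kolmogorov's maximal inequality, with probability at least $\frac{15}{16}$,
\[
\max_{k\ge k_\star}\big(|\hat u_k-u_k|\vee|\hat d_k-d_k|\big)\le\frac w{4K}.
\]
On this event, the test ends by round $k_\star$. Indeed, $\PP(A_{k_\star})>10Kw_{k_\star}$ forces $\hat u_{k_\star}+\hat d_{k_\star}<1-8Kw_{k_\star}$. The answer is correct by \eqref{eq:one}, its symmetric version, and $u_0\le1-d_0$.

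The rounds $k\ge k_\star$ draw at most $C4^n/w\le Cw^{-3}$ scenarios. They run a stage $i\ge k_\star$ at most $\sum_{k\le i}N_k\PP(A_{i+1})\le C8^i$ times on average. Abort the test beyond $16$ times the resulting cost bound. This adds at most $\frac1{16}$ to the failure probability.

\medskip\noindent
(ii) If $i$ is the smallest index of a stage that is not bad, then $|X_0-X|\le\delta+2w_i-w$. Hence
\[
\E|X_0-X|\le\delta+w+\sum_{i\ge1}2w_i\,\pi8^{1-i}\le\delta+2w .
\]
Write $\E[X_0]=\E[X_n]+\sum_{k<n}\E[X_k-X_{k+1}]$. The term of index $k$ has second moment at most $Cw_k^2$. Estimate it with $\lceil C_48^k\rceil$ independent scenarios. For $C_4$ large, the total variance is at most $w^2/8$, and Chebyshev's inequality concludes. This uses at most $C8^n\le Cw^{-3}$ scenarios and runs stage $k$ at most $C8^k$ times.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:poly}]
Let $\nu=C_2/\eta$ with $C_2\ge60$. We prove that $\cN(\eps)\le A\eps^{-\nu}$ for a suitable $A$. This is clear for $\eps\ge1$. Let $\eps<1$, and assume by induction that the bound holds at all accuracies at least $\eps/(1-\eta/2)$.

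Set $\delta=(1-\eta/2)\eps$. Since $\rho\le(1-\eta/2)^2$, we have $\delta/\rho\ge\eps/(1-\eta/2)$. Let $w=z\eta\eps/12$ with $z\ge1$. Bernoulli's inequality gives $(1+\eta2^kz/12)^{12/\eta}\ge2^kz$. Therefore
\[
\cN\Big(\frac{\delta+2^kw}\rho\Big)
\le A\eps^{-\nu}\Big(1-\frac\eta2\Big)^\nu\Big(1+\frac{\eta2^kz}{12}\Big)^{-\nu}
\le A\eps^{-\nu}\e^{-C_2/2}(2^kz)^{-5},
\]
and
\begin{equation}\label{eq:Q}
Q(\delta,w)\le Cz^{-3}\big((\eta\eps)^{-3}+\e^{-C_2/2}A\eps^{-\nu}\big).
\end{equation}

At an expectation state, take $z=2$, so that $\delta+3w=\eps$, and apply Lemma~\ref{lmm:test}(ii).

At a VaR state, suppose that $\xi(s)$ lies in an interval of center $x$ and half-length $\delta+6w$. Unless it fails, the test of Lemma~\ref{lmm:test}(i) excludes $\xi(s)\le x-\delta-3w$ or $\xi(s)\ge x+\delta+3w$. This leaves an interval of half-length $\delta+6\cdot\frac34w$. Apply this step with $z=(4/3)^i$ for $i=I,\dots,1$, starting from $x=0$, where $I$ is the first index with $6w\ge1$. At step $i$, take a majority over $Ci$ tests, so that the failure probability is at most $2^{-i-3}$. The final half-length is $\delta+\eta\eps/2=\eps$.

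In both cases, summing \eqref{eq:Q} gives
\[
\cN(\eps)\le C_5\big((\eta\eps)^{-3}+\e^{-C_2/2}A\eps^{-\nu}\big),
\]
where $C_5$ does not depend on $C_2$ or $A$. Choose $C_2$ with $C_5\e^{-C_2/2}\le\frac12$, and $A=2C_5\eta^{-3}$. This closes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:mahler}]
The constant $t$ is now fixed. The initial pair is good with probability at least $1-\pi$. Given a good pair, replace $Z_n$ by $\widetilde Z_n$ in the final estimator. By Proposition~\ref{prp:branch}, the resulting $L^2(\PP)$-error is at most $Ch^{1+\beta}\le C2^{-\theta j}$. The expected cost is at most $Ch^{-2\beta}4^j\Sigma_j^2\le C4^{\theta j}\Sigma_j^2$. The replacement changes the run with probability at most $Ch^{-2\beta-1}\pi\le C\delta$.

By Markov's inequality, the error and the cost each exceed a large multiple of their bound with probability at most $\frac1{32}$. Aborting the true algorithm at that cost shows that
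\[
\cN(C_62^{-\theta j})\le C4^{\theta j}\Sigma_j^2\quad\text{for all large }j .
\]
Take $j=\lceil\ell/\theta\rceil+j_1$ with $j_1$ large. Then $2^{-\ell}\cN(2^{-\ell})^{1/2}\le C\Sigma_j$. The right-hand side is non-decreasing in $\ell$, so it also bounds $\sigma_\ell$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{apx:lower}

\begin{proof}[Proof of Lemma~\ref{lmm:info}]
Consider an algorithm with error at most $u/4$ and expected cost at most $N$ on $\cM_\beta$. Stop it after $n=\lfloor16N\rfloor$ queries, and guess the initial sign from the sign of its output. By the inequalities of Chebyshev and Markov, the guess is wrong or missing with probability at most $\frac18$.

\medskip\noindent
\emph{Step 1. Hiding the signs.}
Split $\{1,\dots,2M\}$ into two classes of $M$ labels, one for each sign. Replace the sign in each state by a label. At each hidden move, draw the new label uniformly in the class of $\chi'$. The values and the laws of the losses are unchanged, so every such model belongs to $\cM_\beta$.

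Choose the splitting and the initial label uniformly at random. The initial sign $\chi_0$ is then uniform. Drawing the labels without replacement changes the run with probability at most $n^2/M$, which is at most $\frac18$ for large $M$. After this change, by symmetry, each new label is uniform among the unused ones, independently of all signs and marks. The labels then act as private randomization.

We thus obtain a procedure that sees only the marks and the signs $\chi'$ at the exits, and that finds $\chi_0$ with probability at least $\frac34$. Let $m_k$ be the conditional mean of $\chi_0$ given the history of the first $k$ queries, including the randomization. Then $m_0=0$ and $\E|m_n|\ge\frac12$, so $\E[m_n^2]\ge\frac14$.

\medskip\noindent
\emph{Step 2. Information in one query.}
Queries at $\dagger$ and hidden moves leave $m_k$ unchanged. Consider an exit, and condition on the history and on its mark. The discovered states form a finite tree. The queries are functions of the history, and the laws of the marks do not depend on the signs. Hence the conditional law of the signs is that of the Markov chain indexed by this tree, conditioned on the previous exit signs.

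Along the path from the root to the queried state, the signs still form a Markov chain. Take an edge of this path, with correlation $b$, parent sign $\chi$ and child sign $\tilde\chi$. The likelihood of the exits below the child is proportional to $1+\zeta\tilde\chi$ for some $|\zeta|<1$. The conditional mean of $\tilde\chi$ given $\chi$ is therefore $(b\chi+\zeta)/(1+b\chi\zeta)$. On $\chi\in\{-1,1\}$, this is an affine function with slope
\[
\frac{b(1-\zeta^2)}{1-b^2\zeta^2}\in[0,b].
\]
Slopes multiply along the path. So the conditional covariance of $\chi_0$ and the new exit sign $\chi'$ lies in $[0,\mathfrak b(u)]$. The conditional variance of $\chi'$ is at least $\frac34$, because exit correlations are at most $\frac12$.

As $\chi'$ is binary, the conditional second moment of $m_{k+1}-m_k$ equals the squared covariance divided by this variance. It is thus at most $\frac43\mathfrak b(u)^2$. Since $(m_k)$ is a martingale, $\frac14\le\frac43n\,\mathfrak b(u)^2$, and the claim follows.
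\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:A}]
The sequence $(\varsigma_\ell)$ is non-decreasing and at least $\frac14$. The bumps forming $b_u$ have disjoint supports. The first has height at most $4u\le\frac12$. Bump $j$ has scale $\rho2^{-j}$. Since $\ell\ge\theta(j+\lambda)$ and $2^{-\lambda}\le\rho/2$, its height is at most
\[
2^{j-\ell}\le2^{-\lambda}2^{-\beta(j+\lambda)}\le\tfrac12(\rho2^{-j})^\beta .
\]
So $b_u\le\frac12$. If $\beta>0$, each bump has H\"older norm bounded in terms of $\tau$ and $\beta$ only. The same holds for any signed sum of such bumps with disjoint supports, because at most two of them are involved at any two points. Moreover, $b_u$ vanishes on $[0,u]$, since $\rho2^{-j-1}\ge2^{-j-\lambda}\ge u$. Finally, \eqref{eq:vs} gives $\int b_u=u$.

Insert the candidate $\xi(u,\chi)=\chi u$ in \eqref{eq:rec}. Whenever $x$ is drawn, the loss is $\chi'x$. Hence $X$ has pdf
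\[
f^0(z)+p\,\chi\sgn(z)\,b_u(|z|).
\]
This pdf is at least $p/2$ on $[-3,3]$. For $|z|\le u$, its cdf is $\alpha+p(z-\chi u)$. The candidate therefore solves \eqref{eq:rec}, and Assumption~\ref{asp} holds for some $K_0(\alpha,\beta)$.

We bound $\mathfrak b(u)$ by induction on the level. An immediate exit has correlation at most $u/\varsigma_\ell$. A hidden move with non-zero correlation leads to a level $j\le J(\ell)<\ell$, and its correlation is at most $u2^j\varsigma_j/\varsigma_\ell$. Multiplying by $2^{-j}/\varsigma_j$ gives $u/\varsigma_\ell$ again.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:B}]
Insert the candidate $\xi(u,\chi)=\chi u$ in \eqref{eq:rec}. The loss is $c+\rho\chi u$ with probability $1-\mu$, and $\chi'x$ otherwise. For $|z|\le u$, its cdf is
\[
\alpha-\frac\mu2+p(z-\rho\chi u)+\mu\Big(\frac12-\frac\chi4\Big)=\alpha+p(z-\chi u).
\]
Its pdf is at most $2$, and at least $p$ on $[\chi u-2,\chi u+2]$. So the candidate solves \eqref{eq:rec} and the model belongs to $\cM_0$.

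Moves of correlation $1$ keep the size. A transition of correlation $\frac12$ has $x/\rho\le(1+\eta)u/\rho\le\rho^{-2}u$, and it is an exit only if $x/\rho>\frac12$. A path from size $u$ to an exit thus contains $k$ such transitions with $\rho^{-2k}u>\frac12$. Its product of correlations is $2^{-k}$, which gives the bound on $\mathfrak b(u)$.
\end{proof}

\end{document}
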